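# Stability and Generalization of AID-based Bi-level Optimization without Exponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known stability bound for bi-level optimization with approximate implicit differentiation (AID) grows exponentially with the accumulated step size. Under the same assumptions, we show that the generalization gap grows at most linearly with the total outer step size $\tau$. For bounded losses we prove the bound $\mathcal O\big(\sqrt{d_x(\log(2+\tau)+r^{2/3})/n}\big)$. Here $n$ is the validation size, $d_x$ is the number of hyperparameters, and $r$ is the ratio of the outer to the inner step size. These bounds allow any number of passes over the data and do not depend on the model dimension. Matching lower bounds show that their dependence on $n,d_x,\tau$ and $r$ cannot be improved in general. At optimization accuracy $\epsilon$, the guarantee $e^{\mathcal O(1/\epsilon)}/n$ can thus be replaced by $\mathcal O(\sqrt{d_x\log(1/\epsilon)/n})$.

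**Index Terms:** Bi-level optimization, stability, generalization, Gaussian width.

## I. Introduction

Many learning tasks train a model on one dataset and tune the training procedure on another. They take the form

$$
\min_{x\in\mathbb R^{d_x}}\Phi(x)=\frac1n\sum_{i=1}^n f(x,y^*(x),\xi_i),\qquad 
y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\frac1q\sum_{j=1}^q g(x,y,\zeta_j),
$$

with validation set $D_v=\{\xi_i\}$ and training set $D_t=\{\zeta_j\}$. The function $f$ may be nonconvex, and $g$ is strongly convex in $y$. In hyperparameter tuning, the model $y$ is usually far larger than $x$. The validation set is small and is visited many times.

Two families of methods are common: iterative differentiation (ITD) and AID. Bao et al. [2] bounded the stability of ITD, and Chen et al. [1] did so for AID. The bound in [1] is a product of expansion factors. It is exponential in the number of iterations $T$ for constant step sizes. Even for step sizes of order $1/t$, it becomes vacuous after polynomially many iterations in $n$.

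Counting hyperparameters does not immediately help. AID warm-starts the lower level, so its output $y_T$ depends on the entire path $x_0,\dots,x_{T-1}$, which consists of $Td_x$ numbers. We quantify how much validation information this path can transfer to the model.

Our contributions are the following.

- We sharpen the stability theorem of [1]. We then bound stability in law, which suffices for generalization, by a quantity linear in $\tau$ (Theorem IV.5). No such bound holds for worst-case stability (Proposition IV.7).
- For bounded losses we reduce the dependence on $\tau$ to $\sqrt{\log\tau}$, in expectation and with high probability. Warm-starting costs an additional $r^{1/3}\sqrt{d_x/n}$ (Theorem IV.8).
- We construct instances on which AID attains both bounds up to absolute constants (Theorem IV.9).

## II. Related Work

**Bilevel Optimization.** Ghadimi and Wang [5] and Ji et al. [6] prove convergence rates for methods based on implicit differentiation, and Zhou et al. [7] treat single-loop stochastic AID. Vicol et al. [4] observe that warm-starting leaks information about the outer objective into the inner variables, even with few hyperparameters. Our $r^{1/3}$ term gives the worst-case size of this effect for a strongly convex lower level.

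**Stability and Generalization Analysis.** Bousquet and Elisseeff [8] relate stability to generalization. Hardt et al. [9] analyze SGD, and Zhang et al. [10] show that its divergence can grow exponentially. Lei [11] obtains $\mathcal O(T/n)$ bounds from the probability of drawing the replaced sample, and points out that the nonconvex case $T>n$ remains open.

For bi-level problems, Ding et al. [12], Zhang et al. [13], Zhou et al. [15], and Zhang and Yuan [16] give further stability-based guarantees. Wang et al. [14] prove stability lower bounds. The nonconvex stability bounds in this literature grow polynomially or exponentially with $T$.

The work closest to our approach is that of Oymak et al. [3]. They obtain $\tilde{\mathcal O}(\sqrt{d_x/n})$ when the trained model is an (approximately) Lipschitz function of the final hyperparameter. Warm-started AID does not have this property in general.

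We borrow several ideas. The Wasserstein quantity in Definition IV.3 is that of Rodríguez-Gálvez et al. [17]. Park et al. [18] use contraction to cover the iterates of SGD, Marion [19] covers Lipschitz parameter paths, and Maurer [20] studies Gaussian widths under composition. Our lower bound uses the stack encoding of Siegelmann and Sontag [21] and, in the spirit of Feldman [22], a code that separates hypotheses.

## III. Preliminary

### A. Bi-Level Optimization Algorithm

We study the algorithm of [1] without modification. All draws are independent and uniform.

**Algorithm 1 (AID).** Fix $x_0,y_0,m_0,z_0$. For $t=1,\dots,T$, draw $\xi^{(t)}$ from $D_v$ and $\zeta_t^1,\dots,\zeta_t^{K+2}$ from $D_t$. Set $z_t^0=z_0$. With all derivatives evaluated at $(x_{t-1},y_{t-1})$, compute

$$
\begin{aligned}
z_t^k&=z_t^{k-1}-\eta_z\big(\nabla^2_{yy}g(\zeta_t^k)z_t^{k-1}-\nabla_yf(\xi^{(t)})\big),\quad k=1,\dots,K,\\
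y_t&=y_{t-1}-\eta_{y_t}\nabla_yg(\zeta_t^{K+1}),\\
h_t&=\nabla_xf(\xi^{(t)})-\nabla^2_{xy}g(\zeta_t^{K+2})z_t^K,\\
m_t&=(1-\eta_{m_t})m_{t-1}+\eta_{m_t}h_t,\qquad x_t=x_{t-1}-\eta_{x_t}m_t .
\end{aligned}
$$

Output $\mathcal A=\mathcal A(D_t,D_v)=(x_T,y_T)$.

### B. Generalization Decomposition

As in [1], $D_t$ is fixed and $D_v$ is i.i.d. For a loss $\psi(\omega,\xi)$, where $\omega=(x,y)$, put

$$
\operatorname{gap}(\psi)=\mathbb E_\xi\psi(\mathcal A,\xi)-\frac1n\sum_{i=1}^n\psi(\mathcal A,\xi_i).
$$

All losses are measurable, with $\psi(0,\cdot)$ integrable. The expected excess risk is at most $\mathbb E\operatorname{gap}(f)$ plus the optimization error [1, Sec. III-B]. We study the first term.

## IV. Theoretical Analysis

### A. Basic Assumptions and Definitions

**Assumption IV.1.** For every $\xi$, $f$ is $L_0$-Lipschitz in each of $x,y$. The gradients $\nabla_xf$ and $\nabla_yf$ are $L_1$-Lipschitz in each of $x,y$.

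**Assumption IV.2.** For every $\zeta$, $g$ is twice differentiable and $\mu$-strongly convex in $y$. In each of $x,y$, the gradient $\nabla_yg$ is $L_1$-Lipschitz, and $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $L_2$-Lipschitz.

Both assumptions come from [1] and hold throughout. Step sizes are positive, with $\eta_z,\eta_{y_t}\le 1/L_1$ and $\eta_{m_t}\le1$; the proof in [1] also needs these conditions. Write

$$
\kappa=\frac{L_1}{\mu},\quad D_z=\|z_0\|+\frac{L_0}\mu,\quad G=\max\{\|m_0\|,L_0+L_1D_z\},
$$

$$
\tau=\sum_{t=1}^T\eta_{x_t},\qquad r=\max_t\frac{\eta_{x_t}}{\eta_{y_t}},\qquad N=\min\{n,T\}.
$$

Norms are Euclidean, and $C$ denotes an absolute constant that may change between occurrences. The Gaussian width of a bounded set $S$ is $w(S)=\mathbb E\sup_{s\in S}\langle\gamma,s\rangle$, where $\gamma$ is standard Gaussian.

**Definition IV.3.** The *worst-case stability* of [1] and the *stability in law* are

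$$
\epsilon_{stab}=\sup_{D_t,\,D_v\simeq D_v'}\mathbb E\|\mathcal A(D_t,D_v)-\mathcal A(D_t,D_v')\|,\qquad 
\epsilon_{law}=\mathbb E_{\xi_1}W_1(P_{\mathcal A\mid\xi_1},P_{\mathcal A}).
$$

Here $D_v\simeq D_v'$ differ in at most one sample, and the two runs draw the same indices. The symbol $W_1$ denotes the Wasserstein distance, $P_{\mathcal A}$ is the law of the output, and $P_{\mathcal A\mid\xi_1}$ is its law given one validation sample.

**Proposition IV.4.** We have $\epsilon_{law}=\sup_\psi\mathbb E\operatorname{gap}(\psi)\le\epsilon_{stab}$, where $\psi$ ranges over losses that are $1$-Lipschitz in $\omega$. In particular, $|\mathbb E\operatorname{gap}(f)|\le\sqrt2L_0\epsilon_{law}$.

### B. Stability of Algorithm 1

Let $C_c=2L_0(1+\kappa)$ and $C_m=(2+\kappa)(\frac{n-1}nL_1+L_2D_z)$. The main theorem of [1] states that

$$
\epsilon_{stab}\le\frac{C_c}n\sum_{t=1}^T(1+\eta_{x_t})\eta_{m_t}\prod_{k>t}R_k,\qquad R_k=1+(1+\eta_{x_k})\eta_{m_k}C_m+\eta_{y_k}L_1. \tag{1}
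$$

Its proof uses the inequality

$$(1+\eta_{x_t})(1-\eta_{m_t})\le R_t\quad\text{for all }t,\tag{2}$$

which holds, for example, if $\eta_{x_t}\le\eta_{m_t}$.

Put $C_h=\frac{1+\kappa}{2+\kappa}C_m$. Starting from $X_0=Y_0=M_0=0$, define

$$
\begin{aligned}
M_t&=(1-\eta_{m_t})M_{t-1}+\eta_{m_t}\big(C_h(X_{t-1}+Y_{t-1})+C_c/n\big),\\
X_t&=X_{t-1}+\eta_{x_t}M_t,\qquad Y_t=(1-\mu\eta_{y_t})Y_{t-1}+\eta_{y_t}L_1X_{t-1}.
\end{aligned}\tag{3}
$$

**Theorem IV.5.** Algorithm 1 satisfies the following bounds for all $T,K,d_y$.

(a) The worst-case stability obeys

$$
\epsilon_{stab}\le X_T+Y_T\le\frac{(1+\kappa)C_c}{n}\sum_{t=1}^T\eta_{x_t}\prod_{k>t}\big(1+(1+\kappa)C_h\eta_{x_k}\big).
$$

Under (2), $X_T+Y_T$ is also at most the right side of (1).

(b) Let $\mathcal H$ be a bounded set, independent of $D_v$, that contains $m_0$ and all possible values of $h_t$. Then

$$
\epsilon_{law}\le C\kappa\,w(\mathcal H)\,\tau\frac{\sqrt N}{n}.
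$$

One can always choose $\mathcal H$ with $w(\mathcal H)\le G\sqrt{d_x}$.

(c) If each $x_t$ is additionally projected onto a compact convex set $\mathcal X\ni x_0$, then $\epsilon_{law}\le C\kappa^{3/2}w(\mathcal X)\sqrt N/n$.

**Remark IV.6.** Part (a) removes $\eta_y$ and $\eta_m$ from the exponent. For constant $\eta_y,\eta_m$ and $\eta_x=1/T$, it gives $\mathcal O(1/n)$, whereas (1) gives $e^{\Theta(T)}/n$.

Part (b) removes the exponential altogether, and its dependence on $d_x$ can be mild. In data selection, $f$ does not depend on $x$, and each training sample involves only its own weight $x_j$. Each $h_t$ then has at most one nonzero coordinate. With $m_0=0$, we may take $w(\mathcal H)\le G\sqrt{2\log(2d_x)}$.

The change of stability notion in (b) is necessary.

**Proposition IV.7.** For every $n\ge2$, there are an instance and a schedule with $d_x=1$, $f\in[0,1]$ and $\mu=L_0=L_1=L_2=1$ such that $\epsilon_{stab}\ge1/2$, while $\epsilon_{law}=\mathcal O(\log n/\sqrt n)$ for every data distribution.

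### C. Sharp Rates for Bounded Losses

**Theorem IV.8.** Suppose $f\in[0,1]$. Put $A=L_0\kappa^{3/2}$ and

$$
\mathcal B=C\,\frac{\sqrt{d_xN}}{n}\left(\sqrt{\log(2+AG\tau)}+\Big(\frac{AGr}{\mu}\Big)^{1/3}\right).
$$

Then $|\mathbb E\operatorname{gap}(f)|\le\mathcal B$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\operatorname{gap}(f)\le\mathcal B+\sqrt{2\log(2/\delta)/n}.$$

**Theorem IV.9.** There are absolute constants $L,C_0$ with the following property. Let $d_x\ge5$, $r\ge L$ and $T\ge C_0n^4r$. Run Algorithm 1 from zero with

$$\eta_{x_t}=\eta_{m_t}=1,\qquad\eta_{y_t}=1/r,\qquad\eta_z\le1/L,\qquad K\ge1/\eta_z.$$

Take suprema over all $d_y$, all data distributions, and all instances with $f\in[0,1]$, $\mu=1$ and $L_0=L_1=L_2=L$. Then, with absolute implied constants,

$$
\sup\mathbb E\operatorname{gap}(f)=\Theta\left(\min\Big\{1,\sqrt{\frac{d_x(\log T+r^{2/3})}n}\Big\}\right),\qquad
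\sup\epsilon_{law}=\Theta\left(T\min\Big\{1,\sqrt{\frac{d_x}n}\Big\}\right).
$$

**Remark IV.10.** In the instance that attains the $r^{2/3}$ term, $x_T$ is the same for every dataset, so all the overfitting is stored in $y_T$. Five hyperparameters suffice for a constant gap on $n\asymp r^{2/3}$ samples.

The lower bounds use unit outer steps and fixed regularity constants. They rule out better rates in $n,d_x,\tau,r$ that hold for all admissible schedules. We do not claim optimality for each individual schedule, or in $\kappa$.

### D. Trade-off in Generalization Ability

Chen et al. consider step sizes that are all of order $1/t$, or all of order $1/\sqrt T$. In both cases $r=\mathcal O(1)$, and their bound on $\min_t\mathbb E\|\nabla\Phi(x_t)\|^2$ reaches $\epsilon$ at $\tau=\Theta(1/\epsilon)$. Substituting into Theorem IV.8 gives the following.

**Corollary IV.11.** Let $f\in[0,1]$ and $r=\mathcal O(1)$, and regard $G,L_0,L_1,\mu$ as constants.

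1. If $\eta_{x_t}=\mathcal O(1/t)$ and $T\ge3$, then $|\mathbb E\operatorname{gap}(f)|=\mathcal O(\sqrt{d_xN\log\log T}/n)$.
2. If $\tau=\mathcal O(1/\epsilon)$ and $\epsilon\le1/2$, then $|\mathbb E\operatorname{gap}(f)|=\mathcal O(\sqrt{d_x\log(1/\epsilon)/n})$.

**Table I.** Bounds on the expected gap. The last three rows assume $f\in[0,1]$ and $r=\mathcal O(1)$.

| Setting | Chen et al. [1] | This paper |
|---|---|---|
| Comparable step sizes | $e^{\mathcal O(\tau)}/n$ | $\tau\sqrt{d_xN}/n$ |
| Constant steps | $e^{\mathcal O(T)}/n$ | $\sqrt{d_xN\log T}/n$ |
| Steps of order $1/t$ | $T^{\vartheta}/n$, with $0<\vartheta<1$ | $\sqrt{d_xN\log\log T}/n$ |
| Accuracy $\epsilon$ | $e^{\mathcal O(1/\epsilon)}/n$ | $\sqrt{d_x\log(1/\epsilon)/n}$ |

Thus $n\gg d_x\log(1/\epsilon)$ gives a small gap under either schedule. Bound (1) needs $n$ exponential in $1/\epsilon$, and a $T/n$ bound needs $n\gg\epsilon^{-2}$ under the faster schedule. For short runs or very large $d_x$, the dimension-free stability bounds can be smaller, and one should take the minimum.

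### E. Proof Sketch

*1) Theorems IV.5 and IV.8.* Part (a) of Theorem IV.5 keeps the three perturbation sequences separate. For the other bounds, we fix the training draws and study the set of all outputs that the validation data could produce.

**Lemma 1.** Given the training draws, the output lies in a set $W$, independent of $D_v$, with $w(W)\le(1+\kappa)\tau w(\mathcal H)$.

The main tool shows that the lower-level update contracts Gaussian width, even when a new hyperparameter is chosen at every step.

**Lemma 2.** Fix the training draws and bounded sets $\mathcal X_0,\mathcal X_1,\dots$. Let $\mathcal Y_t$ be the set of values of $y_t$ obtained from arbitrary choices $x_s\in\mathcal X_s$. Then

$$w(\mathcal Y_t)\le(1-\mu\eta_{y_t}/2)\,w(\mathcal Y_{t-1})+\mu\eta_{y_t}\kappa^{3/2}w(\mathcal X_{t-1}).$$

We cover the hyperparameter paths by tubes that widen toward the past, and apply Lemma 2 inside each tube.

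**Lemma 3.** Fix the training draws and $\rho>0$. The output lies in one of $\mathcal M$ sets, independent of $D_v$, each of width at most $134\kappa^{3/2}\rho\sqrt{d_x}$, where

$$\log\mathcal M\le d_x\log\Big(1+\frac{2G\tau}\rho\Big)+\frac{2d_xGr}{\mu\rho}.$$

Choosing a tube costs order $\sqrt{r/\rho}$, and moving within it costs order $\rho$. Balancing the two gives $r^{1/3}$.

*2) Theorem IV.9.* We make AID execute a program that estimates biases of the validation set and writes a codeword into $y$. The lower level remembers about $r$ steps. In this time $x$ makes $r/\ell$ excursions of length $\ell$, each leaving a trace of size $\ell^2/r$ in its own block of $y$. Distinct codewords are therefore about $\sqrt{\ell^3/r}$ apart. A Lipschitz loss can distinguish them when $\ell\asymp r^{1/3}$, and the codeword then holds order $d_xr^{2/3}$ bits.

## V. Conclusion

Two runs of AID can separate exponentially fast, yet the generalization gap grows at most linearly in the total outer step size. For bounded losses, the method behaves like a learner with $d_x(\log\tau+r^{2/3})$ degrees of freedom, and this count is attained. The optimal dependence on $\kappa$, and matching lower bounds for small outer steps, remain open.

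## Appendix

Gaussian width is nonnegative, monotone and positively homogeneous. It is unchanged by translations and convex hulls, and it is additive over Minkowski sums and Cartesian products. A ball of radius $R$ in $\mathbb R^d$ has width at most $R\sqrt d$, and has a $\rho$-net of size at most $(1+2R/\rho)^d$. We also use three standard results.

**(F1) Sudakov–Fernique** [23, Thm. 7.2.11]. If bounded maps $\varphi_1,\varphi_2$ from a set $S$ into Euclidean spaces satisfy $\|\varphi_1(s)-\varphi_1(s')\|\le\|\varphi_2(s)-\varphi_2(s')\|$ for all $s,s'$, then $w(\varphi_1(S))\le w(\varphi_2(S))$.

**(F2) Talagrand's comparison** [23, Cor. 8.6.3]. Let $(Z_\omega)$ be a centered process on $W\subset\mathbb R^d$. If each increment $Z_\omega-Z_{\omega'}$ has sub-Gaussian norm at most $a\|\omega-\omega'\|$, then $\mathbb E\sup_WZ_\omega\le Ca\,w(W)$.

**(F3) Bounded differences** [24, Sec. 6.1]. Let $Z$ be a function of at most $N$ independent variables that changes by at most $1$ when one variable changes. Then $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le N\lambda^2/8$ for all $\lambda$.

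### A. Proofs of Proposition IV.4 and Theorem IV.5

Since $\mu I\preceq\nabla^2_{yy}g\preceq L_1I$, we have $\|z_t^k\|\le(1-\mu\eta_z)\|z_t^{k-1}\|+\eta_zL_0$. Hence $\|z_t^k\|\le D_z$. As $\|\nabla^2_{xy}g\|\le L_1$, it follows that $\|h_t\|,\|m_t\|\le G$.

Write $\Delta$ for the difference between two trajectories with the same training draws. For arbitrary hyperparameter paths, the same derivative bounds give

$$\|\Delta y_t\|\le(1-\mu\eta_{y_t})\|\Delta y_{t-1}\|+\eta_{y_t}L_1\|\Delta x_{t-1}\|.\tag{4}$$

Put $\lambda_t=\mu\eta_{y_t}\prod_{k>t}(1-\mu\eta_{y_k})$. Their sum telescopes, so $\sum_t\lambda_t\le1$. Unrolling (4) yields

$$\|\Delta y_T\|\le\kappa\sum_t\lambda_t\|\Delta x_{t-1}\|\le\kappa\Big(\sum_t\lambda_t\|\Delta x_{t-1}\|^2\Big)^{1/2}.\tag{5}$$

*Proof of Proposition IV.4.* The law of $(\mathcal A,\xi_i)$ does not depend on $i$. Therefore

$$\mathbb E\operatorname{gap}(\psi)=\mathbb E_{\xi_1}\int\psi(\cdot,\xi_1)\,d(P_{\mathcal A}-P_{\mathcal A\mid\xi_1}).$$

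By Kantorovich duality, this is at most $\epsilon_{law}$.

For the converse, note that all outputs lie in a compact set, since $\|x_t-x_0\|\le G\tau$ and $D_t$ is finite. Among the $1$-Lipschitz functions vanishing at $0$, choose a sequence that is uniformly dense on this set. Let $\psi(\cdot,\xi_1)$ be its first member that attains the dual supremum within $\delta$. This choice is measurable and gives $\mathbb E\operatorname{gap}(\psi)\ge\epsilon_{law}-\delta$.

Finally, replace $\xi_1$ by an independent copy and rerun with the same indices. Given $\xi_1$, the two outputs form a coupling of $P_{\mathcal A\mid\xi_1}$ and $P_{\mathcal A}$. Hence $\epsilon_{law}\le\epsilon_{stab}$. The last claim follows because $\pm f$ are $\sqrt2L_0$-Lipschitz. ∎

*Proof of Theorem IV.5(a).* We use the coupling of [1]. Let $\delta_t=\|\Delta x_t\|+\|\Delta y_t\|$. The inner loop satisfies

$$\|\Delta z_t^k\|\le(1-\mu\eta_z)\|\Delta z_t^{k-1}\|+\eta_z\big(L_2D_z\delta_{t-1}+\|\Delta\nabla_yf\|\big).$$

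Summing the geometric series and substituting into $h_t$ gives

$$\|\Delta h_t\|\le\|\Delta\nabla_xf\|+\kappa\|\Delta\nabla_yf\|+(1+\kappa)L_2D_z\delta_{t-1}.$$

The replaced sample is drawn with probability $1/n$, independently of the past. Each gradient difference is then at most $2L_0$, and otherwise at most $L_1\delta_{t-1}$. Thus $\mathbb E\|\Delta h_t\|\le C_h\mathbb E\delta_{t-1}+C_c/n$. Together with (4), induction gives

$$\mathbb E\|\Delta m_t\|\le M_t,\qquad\mathbb E\|\Delta x_t\|\le X_t,\qquad\mathbb E\|\Delta y_t\|\le Y_t.$$

The sequence $X_t$ is nondecreasing, and the updates of $Y_t$ and $M_t$ are convex combinations. By induction, $Y_t\le\kappa X_t$ and $M_t\le(1+\kappa)C_hX_{t-1}+C_c/n$. Substituting into the update of $X_t$ proves the product bound.

To compare with (1), add the three equations in (3). The coefficients of $X_{t-1}$ and $Y_{t-1}$ are at most $R_t$ because $C_h\le C_m$. The coefficient of $M_{t-1}$ is at most $R_t$ by (2). The constant term is $(1+\eta_{x_t})\eta_{m_t}C_c/n$. Unrolling gives the right side of (1). ∎

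*Proof of Lemma 1.* Let $W$ consist of the outputs generated by arbitrary $m_1,\dots,m_T\in\operatorname{conv}\mathcal H$. It contains the actual output. Its $x$-projection has width $\tau w(\mathcal H)$.

Let $\gamma_t$ be independent standard Gaussian vectors. By (5) and (F1), the $y$-projection has width at most

$$
\kappa\,\mathbb E\sup_{m_1,\dots,m_T}\sum_t\sqrt{\lambda_t}\langle\gamma_t,x_{t-1}-x_0\rangle
=\kappa\sum_s\eta_{x_s}\mathbb E\sup_{m\in\mathcal H}\Big\langle-\sum_{t>s}\sqrt{\lambda_t}\gamma_t,m\Big\rangle .
$$

The right side equals $\kappa\sum_s\eta_{x_s}(\sum_{t>s}\lambda_t)^{1/2}w(\mathcal H)\le\kappa\tau w(\mathcal H)$. Add the two widths. ∎

*Proof of Lemma 2.* Write $\eta=\eta_{y_t}$ and $\Psi(x,y)=y-\nabla_yg(x,y,\zeta_t^{K+1})/L_1$. Then

$$\mathcal Y_t\subset(1-\eta L_1)\mathcal Y_{t-1}+\eta L_1\Psi(\mathcal X_{t-1}\times\mathcal Y_{t-1}).\tag{6}$$

The map $\Psi$ is $(1-1/\kappa)$-Lipschitz in $y$ and $1$-Lipschitz in $x$. By convexity of the square,

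$$\|\Delta\Psi\|^2\le\Big((1-\tfrac1\kappa)\|\Delta y\|+\tfrac1\kappa\cdot\kappa\|\Delta x\|\Big)^2\le(1-\tfrac1\kappa)\|\Delta y\|^2+\kappa\|\Delta x\|^2.$$

Now (F1) and $\sqrt{1-1/\kappa}\le1-1/(2\kappa)$ give

$$w\big(\Psi(\mathcal X_{t-1}\times\mathcal Y_{t-1})\big)\le(1-\tfrac1{2\kappa})w(\mathcal Y_{t-1})+\sqrt\kappa\,w(\mathcal X_{t-1}).$$

Take widths in (6), using $0\le\eta L_1\le1$ and $L_1=\mu\kappa$. ∎

*Proof of Theorem IV.5(b),(c).* Condition on all sampled indices. Let $I$ be the set of validation indices drawn, so $|I|\le N$. For a $1$-Lipschitz loss $\psi$, put

$$Z_\omega=\sum_{i\in I}\big(\mathbb E_\xi\psi(\omega,\xi)-\psi(\omega,\xi_i)\big).$$

The increment $Z_\omega-Z_{\omega'}$ is a sum of independent centered variables bounded by $2\|\omega-\omega'\|$. Hoeffding's inequality and (F2) show that, for every fixed bounded set $W$,

$$\mathbb E\sup_{\omega\in W}Z_\omega\le C\sqrt N\,w(W).\tag{7}$$

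Samples outside $I$ are independent of $\mathcal A$, so $n\,\mathbb E\operatorname{gap}(\psi)=\mathbb EZ_{\mathcal A}$. Part (b) follows from (7), Lemma 1 and Proposition IV.4. The ball of radius $G$ is always a valid choice of $\mathcal H$.

For (c), Lemma 2 gives $w(\mathcal Y_t)\le2\kappa^{3/2}w(\mathcal X)$ by induction. Apply (7) to $\mathcal X\times\mathcal Y_T$. The proof of Proposition IV.4 is unaffected by the projection. ∎

### B. Proof of Proposition IV.7

Take $g=y^2/2$ and $f=\frac12+\frac14(\cos x-\xi\sin x)$, with $\xi\in\{0,1\}$. Initialize at zero, and use $\eta_m=1$, $\eta_x=\eta_y=1/n$ and $T=n+\lceil16n\log(4n)\rceil$. Since $\tau=\mathcal O(\log n)$, Theorem IV.5(b) gives the bound on $\epsilon_{law}$.

The update is $x\mapsto x+(\sin x+\xi\cos x)/(4n)$. For both values of $\xi$ it is increasing, and it preserves $[0,\pi]$ and $[1,\pi]$. On $[0,1]$ it multiplies $x$ by at least $1+1/(8n)\ge e^{1/(16n)}$.

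On the all-zero dataset, $x_T=0$. Change one sample to $1$. With probability at least $1-1/e$, this sample is drawn in the first $n$ steps and moves $x$ to $1/(4n)$. The remaining steps then force $x_T\ge1$. Thus $\epsilon_{stab}\ge1/2$. ∎

### C. Proof of Theorem IV.8

*Proof of Lemma 3.* Define the age of iterate $t$ by $\theta_t=\mu\sum_{k>t}\eta_{y_k}$, and put $V=Gr/\mu$. Then $\|x_t-x_{t-1}\|\le V(\theta_{t-1}-\theta_t)$. Interpolating linearly, and extending by a constant beyond $\theta_0$, gives a $V$-Lipschitz path $\bar x$ on $[0,\infty)$ with $\bar x(\theta_t)=x_t$.

Let $J=\lceil V/\rho\rceil$. Set $a_j=j/(J-j)$ for $0\le j<J$, and $a_J=\infty$. For finite $\theta\in[a_j,a_{j+1}]$, we have $\frac1{1+a_j}-\frac1{1+\theta}\le\frac1J$. Hence

$$\|\bar x(\theta)-\bar x(a_j)\|\le V(1+\theta)^2/J\le\rho(1+\theta)^2.\tag{8}$$

Put $\rho_j=\rho(1+a_j)^2$. We choose centers $c_j$ with $\|\bar x(a_j)-c_j\|\le\rho_j$ from nets fixed in advance. Since $\|x_T-x_0\|\le G\tau$, at most $(1+2G\tau/\rho)^{d_x}$ choices of $c_0$ suffice. Given $c_j$, inequality (8) places $\bar x(a_{j+1})$ within $2\rho_{j+1}$ of $c_j$. Thus $5^{d_x}$ choices of $c_{j+1}$ suffice. As $J-1\le V/\rho$, the number $\mathcal M$ of sequences $(c_0,\dots,c_{J-1})$ satisfies the stated bound.

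Fix one such sequence. For $\theta_t\in[a_j,a_{j+1})$, let $\mathcal X_t$ be the ball with center $c_j$ and radius $2\rho(1+\theta_t)^2$. By (8), every path assigned to this sequence has $x_t\in\mathcal X_t$. Lemma 2 and $\theta_{t-1}-\theta_t\le1$ give

$$
\begin{aligned}
w(\mathcal Y_T)&\le2\kappa^{3/2}\rho\sqrt{d_x}\sum_t(\theta_{t-1}-\theta_t)(1+\theta_{t-1})^2e^{-\theta_t/2}\\
&\le2\kappa^{3/2}\rho\sqrt{d_x}\int_0^\infty(2+\theta)^2e^{(1-\theta)/2}d\theta\le132\kappa^{3/2}\rho\sqrt{d_x}.
\end{aligned}
$$

Since $w(\mathcal X_T)\le2\rho\sqrt{d_x}$, the sets $\mathcal X_T\times\mathcal Y_T$ have the required width. ∎

*Proof of Theorem IV.8.* Condition on the sampled indices. Put $\Lambda=AGr/\mu$, and apply Lemma 3 with $\rho=(1+\Lambda)^{1/3}/A$. The resulting sets $W_j$ satisfy

$$L_0w(W_j)\le134(1+\Lambda)^{1/3}\sqrt{d_x},\qquad\log\mathcal M\le d_x\log(1+2AG\tau)+2d_x\Lambda^{2/3}.$$

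Define $Z_\omega$ as in Appendix A with $\psi=f$, and let $Z^{(j)}=\sup_{W_j}Z_\omega$. By (7), $\mathbb EZ^{(j)}\le CL_0\sqrt N\,w(W_j)$. Since $f\in[0,1]$, (F3) applies to each $Z^{(j)}$. The sub-Gaussian maximal inequality gives

$$n\,\mathbb E\operatorname{gap}(f)\le\mathbb E\max_jZ^{(j)}\le\max_j\mathbb EZ^{(j)}+\sqrt{\tfrac N2\log\mathcal M}\le n\mathcal B.$$

Using $1-f$ as the test loss gives the bound with the opposite sign.

By (F3) and a union bound, $\max_jZ^{(j)}\le n\mathcal B+\sqrt{\frac N2\log(2/\delta)}$ with probability at least $1-\delta/2$. Conditionally on the samples in $I$, Hoeffding's inequality bounds the contribution of the remaining samples to $n\operatorname{gap}(f)$ by $\sqrt{\frac n2\log(2/\delta)}$, with the same probability. Add the two bounds. ∎

### D. Proof of Theorem IV.9

Here $N=n$ and $\tau=T$, while $G$ and $\kappa$ are absolute constants. The upper bounds follow from Theorems IV.5(b) and IV.8 and two elementary estimates: $\operatorname{gap}(f)\le1$, and $\epsilon_{stab}\le2(1+\kappa)G\tau$ by (5). We now prove the lower bounds.

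Fix a smooth $[0,1]$-valued function $\chi$ of the Euclidean norm that equals $1$ for norms at most $1/5$ and $0$ for norms at least $1/3$. Call a smooth map *regular* if its first two derivatives are bounded in operator norm by an absolute constant. The function $\chi$ is regular in every dimension. A sum of uniformly regular maps with disjoint supports is regular.

**Step 1: AID can execute a program.** A *program* consists of:

- finite $1$-separated sets $P_0,\dots,P_{T-1}\subset\mathbb R^{d_x}$, where the points of $P_t$ have first coordinate $t$;
- for each $p\in P=\bigcup_tP_t$ and each $\xi$, an affine map $\pi_p(\cdot,\xi)$ whose value at $p$ and linear part both have norm at most $30$.

It runs from $x_0=0$ by the rule $x_{t+1}=x_t+\pi_p(x_t,\xi^{(t+1)})$, where $p$ is the point of $P_t$ within distance $1/10$ of $x_t$. For every sample sequence, we require that this point exist for $t<T$, and that the first coordinate $s$ of $x_t$ equal $t$ for $t\le T$.

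**Lemma 4.** Fix a program, a regular map $\hat\phi(x)$, and a function $f_1(x,\hat y,\xi)$ that is regular for each $\xi$ and vanishes for $s\le T-1/2$. For a sufficiently large absolute $L$, there is an instance as in Theorem IV.9 on which the iterates $x_t$ of AID follow the program. Moreover, a block $\hat y$ of $y$ satisfies

$$\hat y_T=\frac1r\sum_{t<T}\Big(1-\frac1r\Big)^{T-1-t}\hat\phi(x_t),\qquad f(x_T,y_T,\xi)=\tfrac12+\tfrac12\sin\big(2f_1(x_T,\hat y_T,\xi)\big).$$

*Proof.* Write $y=((y_p)_{p\in P},\hat y)$, with $y_p\in\mathbb R^{d_x}$. Put $c_K=1-(1-\eta_z)^K\in[1/2,1]$. Define

$$\phi_p(x)=\chi(x-p)(x-p),\qquad\phi=((\phi_p)_p,\hat\phi),\qquad g=\tfrac12\|y-\phi(x)\|^2,$$

$$f_0=-\frac1{c_K}\sum_{p\in P}\chi(x-p)\chi(y_p)\langle\pi_p(x,\xi),y_p\rangle,\qquad f=\tfrac12+\tfrac12\sin\big(2(f_0+f_1)\big).$$

The set $P$ is $1$-separated, so $\phi$, $f_0$ and $f$ are regular. Also $\nabla^2_{yy}g=I$ and $\nabla^2_{xy}g=-D\phi^\top$. Both assumptions therefore hold with $\mu=1$ and an absolute $L$, which we take to be at least $27$.

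The lower-level update is $y_{t+1}=(1-1/r)y_t+\phi(x_t)/r$. This gives the formula for $\hat y_T$.

Suppose that $x_0,\dots,x_t$ follow the program, with $t<T$, and let $p\in P_t$ be the point near $x_t$. Earlier iterates have first coordinate at most $t-1$, so $\phi_p$ vanishes on them. Block $p$ of $y_t$ is therefore still zero.

Near $(x_t,y_t)$, we have $f_1=0$ and $f_0=-\langle\pi_p(x,\xi),y_p\rangle/c_K$. At that point $f_0=0$ and $\nabla_xf=0$. The only possibly nonzero block of $\nabla_yf$ is $\nabla_{y_p}f=-\pi_p/c_K$. The inner loop returns $z^K=c_K\nabla_yf$, and $D\phi_p(x_t)=I$. Hence $h_{t+1}=-\pi_p(x_t,\xi^{(t+1)})$, which completes the induction.

Finally, $f_0$ vanishes at $x_T$, whose first coordinate is $T$. ∎

**Step 2: The data.** For an integer $1\le\nu\le n$, let $\xi=(i,b)$ be uniform on $\{1,\dots,\nu\}\times\{\pm1\}$. Let $S_i$ be the sum of the signs of the validation samples with first entry $i$. Define $\sigma\in\{0,1\}^\nu$ by $\sigma_i=\mathbf 1[S_i\ge1]$.

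With $\lambda=n/\nu\ge1$, we have $\mathbb ES_i^2=\lambda$ and $\mathbb ES_i^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathbb E|S_i|\ge\sqrt\lambda/2$. The score $(i,b)\mapsto b\sigma_i$ has population mean zero. By symmetry of $S_i$, its expected validation mean is

$$\frac1n\sum_{i=1}^\nu\mathbb E(S_i)_+\ge\frac14\sqrt{\nu/n}.\tag{9}$$

**Step 3: Instructions.** Put $k=\lfloor(d_x-2)/3\rfloor\ge d_x/7$. Take a maximal $1$-separated set containing $0$ in the ball of radius $2$ in $\mathbb R^k$. By volume comparison it has at least $2^k$ points. Label $2^k$ of them as $E(c)$, for $c\in\mathbb F_2^k$, with $E(0)=0$.

Write $x=(s,a,e,v,u)\in\mathbb R^2\times(\mathbb R^k)^3$, leaving any extra coordinates at zero. The five components are:

- the *clock* $s$, which increases by $1$ at every step;
- the *counter* $a$, an integer that changes by at most $1$ per step;
- the *register* $e$, which is always one of the points $E(c)$;
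- the *stack* $v=\sum_{j\ge0}25^{-j}E(c_j)$, which is within $1/12$ of its *top* $\bar v=E(c_0)$;
- the *pen* $u$, which can move by $\pm e$ or $\pm\bar v$ in one step.

A push is $v\mapsto e+v/25$, and a pop is $v\mapsto25(v-\bar v)$.

Let $P_t$ consist of all possible states at time $t$, with $v$ replaced by its top. Given $p\in P_t$ and $\xi$, each instruction below is affine and satisfies the norm bounds of Step 1. The set $P_t$ is $1$-separated provided that distinct pen positions at time $t$ are at least $1$ apart. We check this for each program.

For a linear map $\Gamma:\mathbb F_2^\nu\to\mathbb F_2^k$, define the routine $\mathrm{LOAD}(\Gamma)$ as follows. Put $Q=\lceil16n^2\log T\rceil$. Clear the register. Then, for $i'=1,\dots,\nu$:

1. For $Q$ steps, add $b\mathbf 1[i=i']$ to the counter, where $(i,b)$ is the sample drawn.
2. Spend one step on a test: if $a>Q/(2n)$, add column $i'$ of $\Gamma$ to the label of the register.
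3. For $Q$ steps, replace $a$ by $a-\operatorname{sign}(a)$. This resets the counter.

Given $D_v$, the increments in item 1 are i.i.d. in $[-1,1]$. Their mean $S_{i'}/n$ is either at least $1/n$ or at most $0$. By Hoeffding's inequality, the test disagrees with $\sigma_{i'}$ with probability at most $e^{-Q/(8n^2)}\le T^{-2}$.

There are at most $T$ tests in a run. Hence, with probability at least $1-1/T$, every call ends with $e=E(\Gamma\sigma)$. Call this event *success*.

Each call takes $\mathcal O(n^3\log T)$ steps, and each program below makes at most $\max\{\log T,4r^{2/3}\}$ calls. Also $n^3r^{2/3}\le(T/C_0)^{3/4}$. For large $C_0$, all calls, pushes and register clearings therefore fit within $T/2$ steps, and $24r\le T/2$. In unused steps only the clock moves.

**Step 4: The lower bound on $\epsilon_{law}$.** Take $\nu=\min\{n,k\}$, and pad $\sigma$ with zeros to length $k$. Load $\sigma$, then move the pen by $e$ for $2R=\lfloor T/2\rfloor$ steps. At each time, the pen is a fixed integer multiple of some $E(c)$, so the separation condition holds.

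Apply Lemma 4 with $\hat\phi=0$ and $f_1=0$. Consider the test loss

$$\psi(\omega,(i,b))=-\sum_{\sigma'\in\{0,1\}^\nu}b\sigma_i'\big(R-\|u-2RE(\sigma')\|\big)_+.$$

The summands are nonzero on disjoint open balls, so $\psi$ is $1$-Lipschitz and $|\psi|\le R$. On success it equals $-Rb\sigma_i$ at the output. Proposition IV.4 and (9) give

$$\epsilon_{law}\ge R\Big(\frac14\sqrt{\nu/n}-\frac3T\Big)=\Omega\big(T\min\{1,\sqrt{d_x/n}\}\big).$$

**Step 5: Reading a stored message.** Suppose that, on success, a block $o$ of $(x_T,\hat y_T)$ equals $o_\sigma$. Suppose also that the points $o_{\sigma'}$ are deterministic and pairwise at least $c_0$ apart, for an absolute $c_0>0$. Set

$$f_1=-\frac\pi4\chi(s-T)\sum_{\sigma'\in\{0,1\}^\nu}b\sigma_i'\,\chi\Big(\frac{o-o_{\sigma'}}{c_0}\Big).$$

This function satisfies the conditions of Lemma 4. On success the final loss is $\frac12-\frac12b\sigma_i$, and on failure the gap is at least $-1$. By (9), for large $C_0$,

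$$\mathbb E\operatorname{gap}(f)\ge\frac18\sqrt{\nu/n}-\frac3{2T}\ge\frac1{16}\sqrt{\nu/n}.\tag{10}$$

**Step 6: The $\log T$ term.** Take $B=\lfloor\log_8T\rfloor$ and $\nu=\min\{n,kB\}$. Pad $\sigma$ with zeros and split it into symbols $c_1,\dots,c_B\in\mathbb F_2^k$. For $j=1,\dots,B$, load $c_j$ and move the pen by $e$ for $8^{B-j}$ steps. These moves take at most $T/7$ steps.

Whatever symbols were loaded, the pen at a given time has the form

$$\sum_{j<J}8^{B-j}E(c_j)+lE(c_J),\qquad0\le l\le8^{B-J},$$

where the integers $J$ and $l$ depend only on the time. If two symbol sequences first differ at $j<J$, the positions are at least $8^{B-j}(1-4/7)>1$ apart. Otherwise they are equal or at least $1$ apart.

The program is therefore valid, and the final positions of distinct messages are at least $1$ apart. Apply (10) with $o=u$ to obtain $\Omega(\min\{1,\sqrt{d_x\log T/n}\})$.

**Step 7: The $r^{2/3}$ term.** Take $\ell=\lceil r^{1/3}\rceil$, $B=\ell^2\ge9$ and $\nu=\min\{n,\lfloor kB/8\rfloor\}$.

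We first choose a code. Under a uniformly random linear map $\mathbb F_2^\nu\to\mathbb F_2^{kB}$, the image of a fixed nonzero vector is uniform. By Hoeffding's inequality, it has fewer than $kB/4$ ones with probability at most $e^{-kB/8}$. Since $2^\nu e^{-kB/8}<1$, there are linear maps $\Gamma_1,\dots,\Gamma_B$ into $\mathbb F_2^k$ such that any two distinct messages have different images under at least $B/4$ of them.

For $j=B,\dots,1$, run $\mathrm{LOAD}(\Gamma_j)$ and push the result. Clear the register, and wait until $B(2\ell+1)\le24r$ steps remain. Then perform $B$ excursions. Each consists of $\ell$ pen moves by $\bar v$, then $\ell$ moves by $-\bar v$, and one pop. At each time the pen is a fixed integer multiple of some $E(c)$, so the program is valid. The final state $x_T$ is deterministic.

Let $t_j$ be the time at which excursion $j$ turns back. On success,

$$u_t=(\ell-|t-t_j|)E(\Gamma_j\sigma)\quad\text{for }|t-t_j|\le\ell.$$

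Define $\hat\phi=(\hat\phi_1,\dots,\hat\phi_B)$ by

$$\hat\phi_j(x)=\chi\Big(\frac{s-t_j}{3\ell}\Big)\chi\Big(\frac u{10\ell}\Big)u.$$

The blocks have disjoint supports, first derivatives $\mathcal O(1)$ and second derivatives $\mathcal O(1/\ell)$. Thus $\hat\phi$ is regular. The second cutoff equals $1$ along the run, because $\|u_t\|\le2\ell$.

By Lemma 4, on success $\hat y_T=(\alpha_jE(\Gamma_j\sigma))_{j\le B}$, where each $\alpha_j$ is a deterministic sum of nonnegative terms. At least $\ell$ integer times satisfy $|t-t_j|\le\ell/2$. At these times the first cutoff equals $1$ and $\ell-|t-t_j|\ge\ell/2$. Moreover, $(1-1/r)^{24r}\ge4^{-24}$. Hence $\alpha_j\ge4^{-24}\ell^2/(2r)$.

The values of $\hat y_T$ for distinct messages are therefore separated by at least

$$\sqrt{B/4}\cdot4^{-24}\frac{\ell^2}{2r}=4^{-25}\frac{\ell^3}r\ge4^{-25}.$$

Apply (10) with $o=\hat y$ to obtain $\Omega(\min\{1,\sqrt{d_xr^{2/3}/n}\})$. Taking the larger of the bounds from Steps 6 and 7 completes the proof. ∎
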